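# On maximal estimates for sampled bounded submartingales and a law of the iterated logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Galtchouk and Sonin bounded the moments of the predictable part of a submartingale with values in $[0,1]$ by constants independent of the number of steps. Hence, if such a submartingale $(X_t)_{0\le t\le1}$ is observed at the times $k/n$, the last value $Y(n)$ of its predictable part has exponential tails, uniformly in $n$. We find how far these estimates are from holding for all $n$ at once. We prove that $\limsup_n Y(n)/(\log\log n)^2\le1$ a.s., and construct an example with equality. If the compensator has a density $\rho$, then $Y(n)$ converges a.s. provided that $E\int_0^1\rho_t(\log\log(16+\rho_t))^2dt<\infty$. No weaker Orlicz condition suffices, even for increasing processes with smooth paths. When $n$ runs over the powers of two, the same results hold with the squares removed.

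**1. Introduction.** Let $X=(X_t)_{0\le t\le1}$ be a submartingale with respect to a filtration $(\mathcal F_t)$. We call
$$w(s,t)=E(X_t-X_s\mid\mathcal F_s)\ge0$$
the *weight* of the cell $I=(s,t]$, and also write it as $w(I)$. For a finite nonrandom partition $\pi$, let $Y^\pi$ be the sum of the weights of its cells. In particular,
$$Y(n)=\sum_{k=1}^n w\Big(\frac{k-1}n,\frac kn\Big)$$
is the last value of the predictable part in the Doob decomposition of $X$ sampled at *rate* $n$.

Let $G$ be the class of all submartingales with $0\le X_t\le1$, on arbitrary filtered spaces. For $X\in G$, Theorem 1 of Galtchouk and Sonin [6] gives
$$\sup_nEe^{\lambda Y(n)}\le\frac1{1-\lambda}\quad(0<\lambda<1),\qquad \sup_nEY(n)^m\le m^m\quad(m\ge1).\tag{1}$$
Their assumption $X_0=0$ is removed by adding an initial step.

Different rates can give different values. Toss a fair coin at time $1/8$, put $T=1/2$ for heads and $T=1$ for tails, and let $X_t=1\{T\le t\}$. Then $Y(n)=1$ for $n\ne2$, while $Y(2)$ equals $1/2$ or $3/2$. An observer using rate 2 must forecast the first possible jump before seeing the coin.

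Can one process mislead infinitely many observers, and by how much? In terms of (1), what does it cost to move the supremum inside the expectation? The Borel–Cantelli lemma applied to (1) gives only $Y(n)\le(1+o(1))\log n$ a.s.

The sums $Y^\pi$ are the classical approximations of the Doob–Meyer compensator. For right-continuous $X\in G$, under the usual conditions, they converge weakly in $L^1$ along dyadic partitions, and strongly if the compensator is continuous; see [4], [10] and [3, Ch. VII]. The closest earlier example is that of Dellacherie and Doléans-Dade [2], which shows that such approximations need not converge strongly in general. Almost sure approximations are obtained in [7], [1] and [11] by taking convex combinations and subsequences. Monroe [9] gave a divergence example for the related problem of quadratic variation. We know of no earlier exact growth rate for $Y(n)$, or sharp integrability condition for its almost sure convergence.

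We treat two sets of rates together:
$$\mathcal N_1=\{1,2,4,8,\dots\},\qquad \mathcal N_2=\{1,2,3,4,\dots\}.$$
Throughout, $\alpha\in\{1,2\}$ is fixed and limits in $n$ are taken along $\mathcal N_\alpha$. For real $K\ge16$ put
$$Y_K^*=\max\{Y(n):n\in\mathcal N_\alpha,\ n\le K\},\qquad \Lambda(K)=\log\log K>1.$$

**Theorem 1.**

*(a) For every $\varepsilon>0$ there are constants $C,K_0$ such that for all $X\in G$, $K\ge K_0$ and $u\ge0$,*
$$P\big(Y_K^*>(1+\varepsilon)\Lambda(K)^{\alpha-1}(\Lambda(K)+u)\big)\le Ce^{-u}.\tag{2}$$
*Consequently, for every $X\in G$,*
$$\limsup_n\frac{Y(n)}{(\log\log n)^\alpha}\le1\quad a.s.\tag{3}$$

*(b) In the Brownian filtration there is a stopping time $T$, $0<T<1$, such that $X_t=1\{T\le t\}$ satisfies $Y_K^*/\Lambda(K)^\alpha\to1$ a.s. For this $X$, equality holds in (3).*

*(c) For every $m>0$, $\ \sup_{X\in G}E(Y_K^*)^m\sim(\log\log K)^{\alpha m}$ as $K\to\infty$.*

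We say that $X$ has a *continuous compensator* $A$ if $X-A$ is a martingale, where $A$ is adapted, integrable, continuous and nondecreasing, with $A_0=0$. Then $X$ and $A$ have the same weights.

**Theorem 2.**

*(a) If $X\in G$ has a continuous compensator, then $Y(n)=o(\Lambda(n)^\alpha)$ a.s.*

*(b) Let $X$, bounded or not, have the compensator $A_t=\int_0^t\rho_sds$, where $\rho\ge0$ is progressively measurable and*
$$E\int_0^1\rho_t\,\Lambda(16+\rho_t)^\alpha\,dt<\infty.\tag{4}$$
*Then $Y(n)\to A_1$ a.s.*

*(c) Neither statement can be improved. Let $\varphi(n)>0$ satisfy $\varphi(n)=o(\Lambda(n)^\alpha)$, and let $\Phi:[0,\infty)\to[0,\infty)$ be nondecreasing with*
$$\liminf_{x\to\infty}\frac{\Phi(x)}{x\Lambda(x)^\alpha}=0.$$
*Each of the following holds for some nondecreasing $X\in G$, in the Brownian filtration, with $X_0=0$ and a.s. $C^\infty$ paths:*

*(i) $\limsup_nY(n)/\varphi(n)=\infty$ a.s.;*

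*(ii) $\int_0^1\Phi(dX_t/dt)\,dt\le\Phi(0)+2$ and $\limsup_nY(n)=\infty$ a.s.*

**Remark 1.** For $\alpha=1$, the bound (2) follows directly from (1). Theorem 1(b) then shows that the critical exponent $\lambda=1$ of [6] is visible on almost every path of a single process. For $\alpha=2$, the direct bound $\log n$ is far from the truth, and both directions need a new argument.

The proofs have three parts.

**A.** We compare the rates $n\le K$ with only $O(\log K)$ coarser partitions. By (1), the largest coarse sum is at most about $\Lambda(K)$. The parts of the weights below $1/\log K$ are controlled for all $K$ rates by an exponential inequality. The parts above this level are controlled by a maximal inequality, which costs a second factor $\Lambda(K)$.

**B.** For the example we locate $T$ in a shrinking sequence of intervals. Each stage consists of many alarms, most of them false. We place the information so that some rate samples every false alarm of the stage at its peak.

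**C.** A truncation turns (2) into a weak type inequality, which gives convergence under (4). Finite pieces of the construction in B give the smooth counterexamples.

Section 2 contains auxiliary inequalities. Parts A, B and C are carried out in Sections 3, 4 and 5. Section 6 lists open problems.

**2. Some auxiliary inequalities.**

In the upper estimates all partition points are rational and all suprema are over rational times, so no path regularity is needed. We use the maximal inequality for a nonnegative supermartingale $V$:
$$P\Big(\sup_{s\ge a}V_s>x\,\Big|\,\mathcal F_a\Big)\le V_a/x.\tag{5}$$

The first lemma is known. Part a) is the conditional form of the exponential bound in (1), which also follows from the energy inequalities in [3]. Part b) is a form of Freedman's inequality [5].

**Lemma 1.** *a) If $X$ is a submartingale on $[a,b]$ with values in $[0,1]$, $\pi$ is a partition of $[a,b]$ and $0<\lambda<1$, then $E(e^{\lambda Y^\pi}\mid\mathcal F_a)\le1/(1-\lambda)$.*

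*b) Let a finite sequence $(\xi_i)$ be adapted to $(\mathcal G_i)$, with $0\le\xi_i\le c$. For $0<\delta\le1$ and $v\ge0$,*
$$P\Big(\sum_i\xi_i>(1+\delta)\sum_iE(\xi_i\mid\mathcal G_{i-1})+cv/\delta\Big)\le e^{-v}.$$

Proof. a) For $x,y\in[0,1]$,
$$e^{\lambda y}(1-\lambda x-\lambda y)\le e^{\lambda y}(1-\lambda y)(1-\lambda x)\le1-\lambda x.$$
Let $t_k$ be the points of $\pi$ and $Y_k$ the sum of the first $k$ weights. The inequality shows that $e^{\lambda Y_k}(1-\lambda X_{t_k})$ is a supermartingale. Its first value is at most 1, and its last value is at least $(1-\lambda)e^{\lambda Y^\pi}$.

b) We have $e^{\delta y}\le1+\delta(1+\delta)y$ for $0\le y\le1$. Hence the exponentials of the partial sums of $(\delta/c)[\xi_i-(1+\delta)E(\xi_i\mid\mathcal G_{i-1})]$ form a supermartingale. Apply Markov's inequality. ∎

The next lemma says that taking the maximum of a supermartingale separately on several intervals hardly changes the coefficient of the logarithm in Doob's estimate. This gives the constant 1 in (3).

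**Lemma 2.** *Let $V$ be a supermartingale on $[a,b)$ with $0\le V\le1$. Cut $[a,b)$ into at most $q$ nonrandom intervals $[a_k,a_{k+1})$, and let $V_k^*$ be the supremum of $V$ on the $k$-th one. For $0<x_0<1$,*
$$E\Big(\sum_k(V_k^*-x_0)^+\,\Big|\,\mathcal F_a\Big)\le V_a\Big[\Big(1+\frac1q\Big)\log\frac1{x_0}+q^3\Big].\tag{6}$$

Proof. Put $\Gamma_k(x)=\{V_k^*>x\ge q^2V_{a_k}\}$. Then
$$(V_k^*-x_0)^+=\int_{x_0}^11\{V_k^*>x\}\,dx\le q^2V_{a_k}+\int_{x_0}^11_{\Gamma_k(x)}\,dx.$$
The terms $q^2V_{a_k}$ contribute at most $q^3V_a$ to (6).

Fix $x$ and let $D_k=\{V_i^*>x\text{ for some }i<k\}\in\mathcal F_{a_k}$. The events $\Gamma_k(x)\setminus D_k$ are disjoint and lie in $\{\sup V>x\}$. By (5), their probabilities given $\mathcal F_a$ sum to at most $V_a/x$. Also by (5), $P(\Gamma_k(x)\mid\mathcal F_{a_k})\le q^{-2}$, so
$$P(\Gamma_k(x)\cap D_k\mid\mathcal F_a)\le q^{-2}V_a/x.$$
Thus $\sum_kP(\Gamma_k(x)\mid\mathcal F_a)\le(1+1/q)V_a/x$. Integration over $[x_0,1]$ gives (6). ∎

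**Lemma 3.** *Let $X$ be a submartingale on $[a,b]$ and let $\mu>0$. Then $Z_s=w(s,b)$ is a nonnegative supermartingale, and $\widetilde X=1-\min(Z,\mu)/\mu$ is a submartingale with values in $[0,1]$. Its weights $\widetilde w$ satisfy $w(s,t)\le\mu\widetilde w(s,t)$ on $\{Z_s\le\mu\}$.*

Proof. We have $Z_s-E(Z_t\mid\mathcal F_s)=w(s,t)\ge0$, so $Z$ and $\min(Z,\mu)$ are supermartingales. On $\{Z_s\le\mu\}$,
$$\mu\widetilde w(s,t)=Z_s-E(\min(Z_t,\mu)\mid\mathcal F_s)\ge w(s,t).\qquad∎$$

**3. From all rates to coarse partitions through the inequality (6).**

Fix an integer $R\ge2$. For a power of two $N$ and $r=0,\dots,R-1$, let $\pi(N,r)$ be the partition of $[0,1]$ by the points $i/N$ with $i\equiv r\pmod R$. For $K\ge16$ write $\Lambda=\Lambda(K)$ and
$$W_K=\max\{Y^{\pi(N,r)}:N\in\mathcal N_1,\ N\le K,\ 0\le r<R\}.$$
There are at most $R(1+\log_2K)\le2Re^\Lambda$ partitions in this maximum.

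**Proposition 1.** *There is a constant $C_R$ such that for $X\in G$, $K\ge16$ and $u\ge0$, with probability at least $1-3Re^{-u}$, all positive integers $n\le K$ satisfy*
$$Y(n)\le\frac R{R-1}\Big[\big((1+1/R)^2\Lambda+C_R\big)W_K+C_R(\Lambda+u)\Big].\tag{7}$$

Proof. Put $x_0=1/\log K$, so that $\log(1/x_0)=\Lambda$. Fix $\pi=\pi(N,r)$ and one of its cells $J=(a,b]$. Cut $[a,b)$ into half-open intervals of length $1/(2N)$; there are at most $2R$ of them. Let $V_k^*$ be the suprema of the supermartingale $V_s=w(s,b)$ on these intervals.

For $N\le n<2N$ define
$$\eta_J=\sum_k(V_k^*-x_0)^+,\qquad \zeta_J^n=\sum_{I\subset J}\min(w(I),x_0),$$
where $I$ runs over the cells of rate $n$. If $I=(s,t]\subset J$, then $w(I)\le V_s$. Since $1/n>1/(2N)$, each of the small intervals contains at most one left endpoint $s$. Therefore
$$\sum_{I\subset J}w(I)\le\eta_J+\zeta_J^n.\tag{8}$$
Note that $\eta_J$ does not depend on $n$.

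Both variables are $\mathcal F_b$-measurable, with $0\le\eta_J\le2R$ and $0\le\zeta_J^n\le2Rx_0$. Lemma 2 with $q=2R$ gives
$$E(\eta_J\mid\mathcal F_a)\le\kappa\,w(J),\qquad \kappa=(1+1/R)\Lambda+8R^3.$$
The quantities $E(w(s,t)\mid\mathcal F_a)=E(X_t-X_s\mid\mathcal F_a)$ are nonnegative and additive over cells in $J$. Hence $E(\zeta_J^n\mid\mathcal F_a)\le w(J)$.

Now apply Lemma 1 b) twice along the cells of $\pi$. With $\delta=1/R$ and $v=\Lambda+u$ we obtain
$$\sum_J\eta_J\le(1+1/R)\kappa\,Y^\pi+2R^2(\Lambda+u).\tag{9}$$
The probability that (9) fails for some $(N,r)$ with $N\le K$ is at most $2Re^{-u}$. With $\delta=1$ and $v=\log K+u$ we obtain
$$\sum_J\zeta_J^n\le2Y^\pi+2R(1+u).\tag{10}$$
There are at most $RK$ pairs $(n,r)$ with $n\le K$, and $n$ determines $N$. So the probability that (10) fails for some pair is at most $Re^{-u}$.

Finally, a cell of rate $n\ge N$ has at most one point $i/N$ in its interior. It therefore lies in a cell of $\pi(N,r)$ for at least $R-1$ values of $r$. Summing (8) over $J$ and $r$, and using (9) and (10), gives (7). ∎

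Proof of Theorem 1(a). Lemma 1 a) with $\lambda=R/(R+1)$ gives, for every partition $\pi$,
$$P\big(Y^\pi>(1+1/R)(\Lambda+u)\big)\le(R+1)e^{-\Lambda-u}.\tag{11}$$
For $\alpha=1$, take $R\ge1/\varepsilon$ and sum (11) over the at most $2e^\Lambda$ dyadic rates.

For $\alpha=2$, (11) shows that $W_K\le(1+1/R)(\Lambda+u)$ outside an event of probability at most $2R(R+1)e^{-u}$. Insert this in (7), with $R$ chosen so that
$$\frac R{R-1}(1+1/R)^3<1+\varepsilon.$$
This gives (2) for all large $K$.

Apply (2) with $K=\exp(e^k)$ and $u=\varepsilon k$. By the Borel–Cantelli lemma, a.s. $Y^*_{\exp(e^k)}\le(1+\varepsilon)^2k^\alpha$ for all large $k$. Since $Y_K^*$ is nondecreasing in $K$ and $\varepsilon$ is arbitrary,
$$\limsup_{K\to\infty}Y_K^*/\Lambda(K)^\alpha\le1\quad\text{a.s.}\tag{12}$$
This implies (3). ∎

**Remark 2.** Boundedness is not needed for the order of growth. Lemma 3 and (3), applied for all rational $\mu>0$, show that every submartingale on $[0,1]$ satisfies
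$$\limsup_nY(n)/\Lambda(n)^\alpha\le\sup_sw(s,1)<\infty\quad\text{a.s.}$$

**4. The construction of an extremal submartingale.**

Let $(\mathcal F_t)$ be the augmented filtration of a Brownian motion $B$. A *toss* with parameter $p$ on $[t,t']$ is *won* if $(B_{t'}-B_t)/\sqrt{t'-t}$ is below the $p$-quantile of the standard normal law. Our tosses are made on successive disjoint intervals. Each interval and parameter is a fixed function of the outcomes of the earlier tosses.

Two ingredients below are familiar. A run of tosses ending at the first loss gives the standard extremal martingale for (5). Repeatedly splitting a set of surviving candidates is the adversary's strategy in online learning, as in Littlestone [8]. Here the candidates are sampling rates.

*A trial.* We are given integers $N,\ell\ge1$, a number $p\in(0,1)$, an interval $[c,c+2/N]\subset(0,1)$, and a nonempty set $S$ of integer rates in $[N,2N]$. We assume that the grids $\{k/n\}$, $n\in S$, are pairwise disjoint in $(0,1)$, and that either $\ell=1$ or $|S|\ge4\ell$.

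For $n\in S$, let $s_n$ be the first point of its grid in $[c,1]$. These points are distinct and lie in $[c,c+1/N)$. One of the four quarters of that interval, say $[b,b+1/(4N))$, contains at least $|S|/4$ of them. Keep only the corresponding rates and order them by $s_n$. Split them into consecutive groups $S^0,\dots,S^{\ell-1}$ whose sizes differ by at most one.

For $g=1,\dots,\ell$, schedule a toss with parameter $p$ on an interval strictly after the points of $S^{g-1}$ and strictly before those of $S^g$. For $g=\ell$, the interval ends strictly before $b+1/(4N)$. The *target* of the trial is
$$\Delta=\Big[b+\frac1{4N},\,b+\frac1{2N}\Big].$$
Since $1/(2N)\le1/n\le1/N$, every retained rate satisfies
$$\Delta\subset(s_n,s_n+1/n]\subset[c,c+2/N).\tag{13}$$

Make the tosses in order, stopping at the first loss. If all are won, the trial *succeeds*. If the first loss comes after $g$ wins, the trial *fails with score* $p^{\ell-g}$, and $S$ is replaced by $S^g$.

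Fix the outcomes preceding the trial, so that its whole schedule is nonrandom, and let $n\in S^g$. The first $g$ tosses of the trial end before $s_n$, and the others begin after $s_n$. So, on the event that these earlier outcomes occur and the first $g$ tosses are won,
$$P(\text{the trial succeeds}\mid\mathcal F_{s_n})=p^{\ell-g}.\tag{14}$$
Thus every rate that survives a failed trial has sampled at a moment when the probability of success was equal to the score.

*A stage.* For large integers $j$ put
$$N_j=2^{\lceil j(\log j)^3\rceil},\qquad Q_j=\lfloor(j-1)\log j\rfloor.$$
If $\alpha=1$, let $\ell_j=1$ and $S_j=\{N_j\}$. If $\alpha=2$, let $\ell_j=j$ and let $S_j$ be the set of primes in $[N_j,2N_j]$; grids of distinct primes are disjoint in $(0,1)$. In both cases put $p_j=j^{-1/\ell_j}$, so that a trial succeeds with probability $1/j$.

Stage $j$ receives a closed interval in $(0,1)$, its *window*, with left endpoint $a$ and length at least $(2Q_j+1)/N_j$. Starting with $S=S_j$, it runs trials with parameters $N_j,\ell_j,p_j$ at the positions
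$$c=a+2(i-1)/N_j,\qquad i=1,\dots,Q_j.$$
Each trial uses the set $S$ left by the preceding one. There are two possible endings.

- At the first success the stage stops. The target of that trial is the next window, and we put $H_j=0$.
- If all $Q_j$ trials fail, the next window is the closed interval of length $1/(4N_j)$ starting at $a+2Q_j/N_j$. We let $H_j$ be the sum of the scores.

We check that this is well defined for large $j$.

First, there are enough rates. For $\alpha=1$ the set $S$ never changes. For $\alpha=2$, a trial starting with $|S|\ge(4\ell_j)^k$, $k\ge1$, has groups of size at least $(4\ell_j)^{k-1}$. So it suffices that $|S_j|\ge(4j)^{Q_j}$. This holds because $Q_j\log(4j)=O(j(\log j)^2)$, whereas the prime number theorem gives $\log|S_j|\sim(\log2)\,j(\log j)^3$.

Second, the next window lies inside the present one and has length $1/(4N_j)$. This is at least $(2Q_{j+1}+1)/N_{j+1}$, because $N_{j+1}/N_j\ge2^{(\log j)^3-1}$.

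Hence, for $j_0$ large enough, we can run the stages $j_0,j_0+1,\dots$ starting from any prescribed nondegenerate closed interval in $(0,1)$.

For large $K$, let $j(K)$ be the largest $j$ with $8N_j\le K$. Since $\Lambda(8N_j)\sim\log j$, we have $\log j(K)\sim\Lambda(K)$. Put
$$H_K^*=\max_{j_0\le j\le j(K)}H_j.$$

**Proposition 2.** *$\liminf_{K\to\infty}H_K^*/\Lambda(K)^\alpha\ge1$ a.s.*

Proof. The conditional law of the outcomes in stage $j$, given the earlier outcomes, depends only on $j$. So the $H_j$ are independent. All trials of stage $j$ fail with probability $(1-1/j)^{Q_j}\ge1/j$, since $(1-1/j)^{j-1}\ge1/e$.

Given that they all fail, the scores are independent and take values in $[0,1]$. With $p=p_j$ and $\ell=\ell_j$, each has mean
$$\frac1{1-p^\ell}\sum_{g=0}^{\ell-1}p^g(1-p)\,p^{\ell-g}=\frac{\ell(1-p)}{j-1}.$$
Now $\ell_j(1-p_j)\to1$ for $\alpha=1$, and $\ell_j(1-p_j)\sim\log j$ for $\alpha=2$. So the conditional mean of $H_j$ is
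$$\nu_j=\frac{Q_j\ell_j(1-p_j)}{j-1}\sim(\log j)^\alpha,$$
and its conditional variance is at most $\nu_j$. By Chebyshev's inequality,
$$P\big(H_j\ge\nu_j-2\sqrt{\nu_j}\big)\ge\frac3{4j}.\tag{15}$$

Fix $0<\beta<1$. The probability that none of the events in (15) occurs for $2^{\beta k}\le j\le2^k$ is $O(2^{-3(1-\beta)k/4})$, which is summable in $k$. By the Borel–Cantelli lemma and the monotonicity of the maximum,
$$\liminf_{i\to\infty}\frac{\max_{j_0\le j\le i}H_j}{(\log i)^\alpha}\ge\beta^\alpha\quad\text{a.s.}$$
Let $\beta\uparrow1$ and put $i=j(K)$. ∎

Proof of Theorem 1(b). Run all the stages. The left endpoint of each window takes finitely many values and is determined by tosses completed before it, so it is a stopping time. These endpoints increase to a stopping time $T$, which lies in every window. Put $X_t=1\{T\le t\}$.

If a trial succeeds, then $T$ lies in its target. By (13) and (14), for every rate $n$ that survives a failed trial, the weight $w(s_n,s_n+1/n)$ is at least the score of that trial. There are countably many finite histories and rates, so a.s. this holds for all of them at once.

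If all trials of stage $j$ fail, some rate $n\in S_j$ survives every one of them. By (13), its cells in different trials are distinct. Hence $Y(n)\ge H_j$. Since $n\in\mathcal N_\alpha$ and $n\le2N_j$, we obtain
$$Y_K^*\ge H_K^*.\tag{16}$$
Proposition 2 and (12) give $Y_K^*/\Lambda(K)^\alpha\to1$ a.s. This excludes strict inequality in (3). ∎

Proof of Theorem 1(c). By (2), for $v\ge0$ and large $K$,
$$P\big(Y_K^*/\Lambda(K)^\alpha>(1+\varepsilon)(1+v)\big)\le Ce^{-v\Lambda(K)},$$
uniformly over $G$. Integrating this tail and letting $\varepsilon\to0$ gives the upper estimate. The lower estimate follows from part (b) and Fatou's lemma. ∎

**5. The case of a continuous compensator.**

**Proposition 3.** *Let $X\in G$ have a continuous compensator $A$. For any sequence of nonrandom partitions $\pi_j$ with rational points, $Y^{\pi_j}=o(\log j)$ a.s.*

Proof. Fix $0<\mu<1$. By continuity and dominated convergence, there is an integer $q$ such that $D=\max_{i\le q}(A_{i/q}-A_{(i-1)/q})$ satisfies $ED\le\mu^2$. By (5), the event
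$$\Omega_\mu=\Big\{\sup_sE(D\mid\mathcal F_s)\le\mu\Big\}$$
has probability at least $1-\mu$.

Apply Lemma 3 on each interval $[(i-1)/q,i/q]$. There $Z_s\le E(D\mid\mathcal F_s)$, so $Z_s\le\mu$ on $\Omega_\mu$. Add the points $i/q$ to $\pi_j$, and let $U_{ij}$ be the sum of the weights $\widetilde w$ of the resulting cells in the $i$-th interval. At most $q$ cells of $\pi_j$ have been cut, and each has weight at most 1. Therefore
$$Y^{\pi_j}\le q+\mu\sum_{i=1}^qU_{ij}\quad\text{on }\Omega_\mu.$$

Successive conditioning and Lemma 1 a) give $E\exp(\frac12\sum_iU_{ij})\le2^q$. Hence $P(\sum_iU_{ij}>4\log j)\le2^qj^{-2}$. It follows that $\limsup_jY^{\pi_j}/\log j\le4\mu$ a.s. on $\Omega_\mu$. Let $\mu\to0$. ∎

Proof of Theorem 2(a). For $\alpha=1$, apply Proposition 3 to the dyadic partitions.

For $\alpha=2$, take $R=2$ and list the partitions $\pi(N,r)$ in order of increasing $N$. Proposition 3 gives $W_K=o(\Lambda(K))$ a.s. Use Proposition 1 with $K=\exp(e^k)$ and $u=k$. The Borel–Cantelli lemma gives $Y^*_{\exp(e^k)}=o(k^2)$ a.s., and monotonicity in $K$ completes the proof. ∎

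**Proposition 4.** *There are absolute constants $C,K_0$ such that for every submartingale $X$ on $[0,1]$, $K\ge K_0$ and $y>0$,*
$$P(Y_K^*>y)\le\frac{4\Lambda(K)^\alpha}y\,E(X_1-X_0)+\frac C{\log K}.\tag{17}$$

Proof. Use Lemma 3 with $\mu=y/(4\Lambda(K)^\alpha)$. By (5), $P(\sup Z>\mu)\le E(X_1-X_0)/\mu$. Outside this event, $Y_K^*>y$ implies that the corresponding maximum for $\widetilde X$ exceeds $4\Lambda(K)^\alpha$. Apply (2) to $\widetilde X$ with $\varepsilon=1$ and $u=\Lambda(K)$. ∎

Proof of Theorem 2(b). Put $K_k=\exp(\exp2^k)$ and
$$A_t^k=\int_0^t\rho_s1\{\rho_s\le K_k^{1/4}\}\,ds.$$
For $K_k<n\le K_{k+1}$ write $Y(n)=Y'(n)+Y''(n)$, where the two terms are computed from $A^k$ and $A-A^k$.

The difference $Y'(n)-A_1^k$ is a sum of $n$ martingale differences, each bounded in absolute value by $n^{-3/4}$. Azuma's inequality gives
$$P(|Y'(n)-A_1^k|>y)\le2\exp(-y^2\sqrt n/2).$$
This is summable in $n$, and $A_1^k\uparrow A_1$. Hence $Y'(n)\to A_1$ a.s.

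Apply (17) to $A-A^k$ with $K=K_{k+1}$. For large $k$, the probability that $Y''(n)>y$ for some $n\in\mathcal N_\alpha\cap(K_k,K_{k+1}]$ is at most
$$\frac{4\cdot2^{\alpha(k+1)}}y\,E\int_0^1\rho_t1\{\rho_t>K_k^{1/4}\}\,dt+C\exp(-2^{k+1}).\tag{18}$$
If $x>K_k^{1/4}$, then $2^k<\log\log(x^4)\le3\Lambda(16+x)$. So $\sum_k2^{\alpha k}1\{x>K_k^{1/4}\}$ is at most a constant times $\Lambda(16+x)^\alpha$. By (4), the bounds (18) are summable in $k$. Thus $Y''(n)\to0$ a.s. ∎

Proof of Theorem 2(c). Fix a $C^\infty$ function $\psi$ with $\psi=0$ on $(-\infty,0]$, $\psi=1$ on $[2,\infty)$ and $0\le\psi'\le1$. We will choose heights $0<h_i\le2^{-i}$ and large numbers $K_i$, $i\ge1$.

For each $i$, start the construction of Section 4 in the interval $[1-2^{-i},1-2^{-i-1}]$ and stop it after stage $j(K_i)$. Let $H^{(i)}$ be the largest $H_j$ obtained. By Proposition 2 there are nonrandom numbers $K_i^0$ such that
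$$P\big(H^{(i)}\ge\tfrac12\Lambda(K_i)^\alpha\big)\ge1-2^{-i}\quad\text{whenever }K_i\ge K_i^0.\tag{19}$$

The last window has length $1/(4N_{j(K_i)})\ge2/K_i$. Let $a_i$ be its left endpoint, and put $\tau_i=a_i+1/K_i$. Make one more toss on $[a_i,\tau_i]$, with parameter $2^{-i}$, and let $\theta_i$ be the indicator that it is won. Define
$$X_t=\sum_{i\ge1}\theta_ih_i\,\psi\big(K_i(t-\tau_i)/h_i\big).$$
This process is adapted and nondecreasing, with $X_0=0$ and $X_1\le1$. Almost surely only finitely many $\theta_i$ are nonzero, so its paths are $C^\infty$. The $i$-th term increases only on $[\tau_i,\tau_i+2h_i/K_i]$, which lies in the last window, and its slope is at most $K_i$. These intervals are disjoint, so
$$\int_0^1\Phi(dX_t/dt)\,dt\le\Phi(0)+\sum_{i\ge1}2h_i\Phi(K_i)/K_i.\tag{20}$$

Suppose that a trial of the $i$-th construction succeeds and that $\theta_i=1$. Then $X$ increases by $h_i$ within the target of that trial. The last toss is won with probability $2^{-i}$, whatever happened before it. So the argument for (16) applies with every score multiplied by $2^{-i}h_i$, and gives $Y_{K_i}^*\ge2^{-i}h_iH^{(i)}$. By (19) and the Borel–Cantelli lemma, a.s.
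$$Y_{K_i}^*\ge2^{-i-1}h_i\Lambda(K_i)^\alpha\quad\text{for all large }i.\tag{21}$$

For (i), replace $\varphi$ by its running maximum, which is still $o(\Lambda(n)^\alpha)$. Take $h_i=2^{-i}$, and choose $K_i\in\mathcal N_\alpha$ with $K_i\ge K_i^0$ and $\varphi(K_i)\le8^{-i}\Lambda(K_i)^\alpha$. Then (21) gives $Y_{K_i}^*\ge2^{i-1}\varphi(K_i)$. Hence $Y(n)/\varphi(n)$ is a.s. unbounded.

For (ii), the assumption on $\Phi$ lets us choose $K_i\ge K_i^0$ with
$$\Lambda(K_i)^\alpha\ge8^i,\qquad \Phi(K_i)\le8^{-i}K_i\Lambda(K_i)^\alpha.$$
Take $h_i=4^i/\Lambda(K_i)^\alpha\le2^{-i}$. The right side of (20) is at most $\Phi(0)+2$, while (21) gives $Y_{K_i}^*\ge2^{i-1}$ for all large $i$. Theorem 2 is proved. ∎

**6. Some open problems.**

Theorems 1 and 2 give the extremal growth and the exact Orlicz condition for dyadic rates and for all integer rates. We do not know the answers to the following questions.

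**Problem 1.** Find the extremal growth and the Orlicz condition for an arbitrary infinite set of rates.

**Problem 2.** Find the second-order term in Theorem 1(c), and an integral test refining (3).

**Problem 3.** Our examples remember the outcomes of all earlier tosses. How fast can $Y(n)$ grow for a bounded submartingale of the form $X_t=f(t,B_t)$?

**References**

[1] Beiglböck, M., Schachermayer, W., and Veliyev, B. (2012). A short proof of the Doob–Meyer theorem. *Stochastic Process. Appl.* **122**, 1204–1209.

[2] Dellacherie, C., and Doléans-Dade, C. (1971). Un contre-exemple au problème des laplaciens approchés. *Séminaire de Probabilités V. Lect. Notes in Math.* **191**, 127–137.

[3] Dellacherie, C., and Meyer, P.-A. (1982). *Probabilities and Potential B.* North-Holland, Amsterdam.

[4] Doléans, C. (1968). Existence du processus croissant naturel associé à un potentiel de la classe (D). *Z. Wahrscheinlichkeitstheorie verw. Gebiete* **9**, 309–314.

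[5] Freedman, D. (1973). Another note on the Borel–Cantelli lemma and the strong law, with the Poisson approximation as a by-product. *Ann. Probab.* **1**, 910–925.

[6] Galtchouk, L., and Sonin, I. (2010). On some estimates for bounded submartingales and the shift inequality. arXiv:1008.0573.

[7] Jakubowski, A. (2005). An almost sure approximation for the predictable process in the Doob–Meyer decomposition theorem. *Séminaire de Probabilités XXXVIII. Lect. Notes in Math.* **1857**, 158–164.

[8] Littlestone, N. (1988). Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning* **2**, 285–318.

[9] Monroe, I. (1976). Almost sure convergence of the quadratic variation of martingales: a counterexample. *Ann. Probab.* **4**, 133–138.

[10] Rao, K. M. (1969). On decomposition theorems of Meyer. *Math. Scand.* **24**, 66–78.

[11] Siorpaes, P. (2014). On a dyadic approximation of predictable processes of finite variation. *Electron. Commun. Probab.* **19**, no. 22, 1–12.
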